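# Global Policy Search from Returns Alone: The Exact Convergence Exponent for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers global policy search in a deterministic system when only the discounted return of each tested policy is observed. If trajectories separate at rate $L$ and the discount factor $\gamma$ exceeds $1/L$, the return can be a fractal function of the $D$ policy parameters, with Hölder exponent $\alpha=\ln(1/\gamma)/\ln L$. Existing fast rates rest on growth conditions for the return, which can then fail. We determine the optimal convergence exponent without such conditions. For the worst reward, the loss after $n$ evaluations has order $n^{-\alpha/D}$, however smooth the system is. For every $C^p$ system and almost every reward, one parameter-free algorithm attains $n^{-\alpha p/D+o(1)}$. No algorithm guarantees a larger exponent, even if it observes the states. For analytic systems, the loss is eventually below $\exp(-(\ln n)^{1+c})$ for some $c>0$. The exponent $\alpha p/D$ does not depend on the state dimension, and we assume no stability or hyperbolicity.

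## 1. Introduction

Policy search turns a planning problem with a large state space and a long horizon into the maximization of a function of a few parameters. Each evaluation requires a run of a simulator, so the number of evaluations is the main cost. Kawaguchi, Maruyama, and Zheng (2016) applied global optimization to this problem. They proved that their LOGO-OP algorithm approaches the best policy at a stretched exponential rate, provided that the optimality gap is bounded above and below by multiples of one power of the distance to the optimum (their Assumption B1).

That condition concerns the value function, whereas a user knows only properties of the dynamics, the policy class and the reward. Over a long horizon, these can have very different regularity. Unstable dynamics produce erratic returns (Parmas et al., 2018), and a smooth system can have a fractal value function (Wang, Herbert, & Gao, 2023). We therefore ask how fast global policy search can converge under assumptions on the system alone.

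In this paper, we answer the question up to a factor $n^{o(1)}$. For $C^p$ systems, the optimal loss after $n$ evaluations is as follows.

| Reward | Optimal loss | Upper bound | Lower bound |
|---|---|---|---|
| Worst case | $n^{-\alpha/D}$ | grid search | Theorem 2(b) |
| Arbitrary, plus a small smooth random term | $n^{-\alpha p/D+o(1)}$ | Theorem 1 | Theorem 2(a) |

The optimal rate for functions with $s$ bounded derivatives is $n^{-s/D}$ (Novak, 1988). Thus a typical value function can be maximized as quickly as a function with $\alpha p$ derivatives, although it may have none. Our bounds count evaluations. We make no claim about the computation between evaluations.

## 2. Policy Search on a Black-Box Value Function

Let $\Omega=[0,1]^D$ be the parameter space, $S\subseteq[-1,1]^k$ a compact state space, and $s_0\in S$ the initial state. Substituting the policy $\pi_x$ into the transition and reward functions gives a closed-loop map $F(s,x)$, with $F(S\times\Omega)\subseteq S$, and a reward $R(s,x)$. For $\gamma\in(0,1)$, put

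$$s_{t+1}(x)=F(s_t(x),x),\qquad V(x)=\sum_{t\ge0}\gamma^tR(s_t(x),x).$$

An algorithm evaluates $V$ at $n$ adaptively chosen points and recommends $x^+(n)$. With $V^*=\max_\Omega V$, its loss and the $\epsilon$-optimal set are

$$r_n=V^*-V(x^+(n)),\qquad X(\epsilon)=\{x\in\Omega:V(x)\ge V^*-\epsilon\}.$$

We use the maximum norm throughout. For a map $g$, let $[g]_p$ be the largest supremum norm of its partial derivatives of orders $1,\dots,p$. The following assumptions concern $F$ and a base reward $R_0$.

**Assumption 1 (Smoothness).** For an integer $p\ge1$, the maps $F$ and $R_0$ are $C^p$ on $\mathbb R^k\times\mathbb R^D$, and $[F]_p$, $[R_0]_p$ and $\sup|R_0|$ are at most $B$.

**Assumption 2 (Divergence rate).** For some $L>1/\gamma$ and all $t\ge0$, the $t$-th iterate of $\hat F(s,x)=(F(s,x),x)$ is $BL^t$-Lipschitz.

Assumption 1 implies Assumption 2 for a large enough $L$, so the latter only names the rate. Let

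$$\alpha=\ln(1/\gamma)/\ln L\in(0,1).$$

The function $V$ is $\alpha$-Hölder (Wang et al., 2023), so grid search has loss $O(n^{-\alpha/D})$. To our knowledge, this is the best previous guarantee under these assumptions.

Optimistic algorithms aim to improve on grid search. Let $d$ be the near-optimality dimension of $V$. SOO (Munos, 2011), LOGO, and SequOOL (Bartlett, Gabillon, & Valko, 2019) have loss $\tilde O(n^{-1/d})$ when $d>0$, and at least stretched exponential convergence when $d=0$. Other algorithms adapt the partition to coordinate directions (Bull, 2015) or to a subspace (Sunkara & Tripathy, 2025). These results assume a favorable geometry of $V$. Section 5 gives a smooth system on which $d$ is of order $(D-1)/\alpha$, even after the reward is perturbed.

To describe typical rewards, we follow smoothed analysis (Spielman & Teng, 2004). Fix a smooth bump $\beta:\mathbb R^k\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^k$ and is supported in $(-1,1)^k$. The standard construction gives $[\beta]_p\le\exp(O(p^2))$.

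**Definition 1 (Perturbed reward).** For $\sigma\in(0,1]$, let $R(s,x)=R_0(s,x)+\sigma G(s)$, where

$$G(s)=\sum_{j\ge1}2^{-j^2}\sum_{v\in\mathbb Z^k,\ |v|\le2^j}\xi_{j,v}\,\beta(2^js-v),$$

and the $\xi_{j,v}$ are independent and uniform on $[-1,1]$.

The perturbation is drawn once, depends only on the state, and is hidden from our algorithm. Every draw satisfies $[G]_p\le\exp(O(p^2))$. The loss is measured with respect to $R$. Since $R_0$ is arbitrary, this is the construction by which Hunt, Sauer, and Yorke (1992) define "almost every" in a function space.

Random weights are known to isolate optima in discrete problems (Mulmuley, Vazirani, & Vazirani, 1987; Beier & Vöcking, 2006), including discounted games on finite graphs (Loff & Skomra, 2024). For expanding maps, the invariant measures that maximize a typical function have zero entropy or are periodic (Morris, 2008; Contreras, 2016; Gao, Shen, & Zhang, 2025). Bochi and Zhang (2016) use a random multiscale series in that setting. Our problem has neither a finite graph nor an expanding map. It also has no Bellman principle, since one parameter determines the whole trajectory.

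## 3. Chart-Based Optimistic Optimization (CHOO) Algorithm

### 3.1 Predecessor: LOGO-OP Algorithm

LOGO-OP maintains a partition of $\Omega$ into hyperrectangles. It repeatedly selects promising rectangles, divides them, evaluates their centers with possibly truncated rollouts, and groups the results.

We keep these four operations but replace the rectangles. Policies whose trajectories stay close for a long time can form a thin, curved set. Such a set may need exponentially many cubes to resolve, and far fewer smooth images of a cube.

### 3.2 Description of CHOO

The algorithm has five positive integer parameters $(w,\nu,q_1,q_2,b)$, which we remove below. A *grid map of order $q$* is a map $u\mapsto(v+u)/q$ with $v\in\{0,\dots,q-1\}^D$.

**Definition 2 (Steps and charts).** A *step* is a map $\psi=a_1\circ\chi\circ a_2$, where $a_1$ and $a_2$ are grid maps of orders $q_1$ and $q_2$, and $\chi:\Omega\to\Omega$ is $C^\nu$ with $[\chi]_\nu\le1$. A *chart of depth $i$* is a sequence of steps $\psi_1,\dots,\psi_i$. We write $\varphi_h=\psi_1\circ\dots\circ\psi_h$, with $\varphi_0$ the identity, and call $\varphi_i(\Omega)$ the image of the chart. Given sets $\Omega_0,\dots,\Omega_{i-1}$, the chart is *admissible* if $\varphi_h(\Omega)\subseteq\Omega_{h-1}$ for $h=1,\dots,i$.

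**Algorithm 1.** Put $\Omega_0=\Omega$ and $\tau_i=\gamma^{iw}$. For $i=0,1,2,\dots$:

1. **Select** a smallest family of admissible charts of depth $i$ whose images cover $\Omega_i$. Halt if no finite family exists.
2. **Divide** each selected chart into the cells $\varphi_i(a(\Omega))$, where $a$ ranges over the grid maps of order $bq_2^i$.
3. **Evaluate** $V$ at each center $\varphi_i(a(\frac12,\dots,\frac12))$ with error at most $\tau_{i+1}$. Call the result the value of the cell, and let $V^+$ be the largest value in this iteration.
4. **Group** the cells of value at least $V^+-5\tau_{i+1}$, and let $\Omega_{i+1}$ be their union.

Select uses no evaluations. It depends only on which cells were retained earlier, and we fix one choice for each such history.

The CHOO algorithm interleaves all copies of Algorithm 1. At stage $N=1,2,\dots$, it advances each copy until that copy has made $\lfloor N/(w\nu q_1q_2b)^2\rfloor$ evaluations or has halted. The total after stage $N$ is at most $(\pi^2/6)^5N\le13N$. CHOO recommends the evaluated point with the largest value minus permitted error. It needs to know only $D$ and $\gamma$.

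The analysis has two tasks. We must show that a small admissible cover exists. We must also show that a coarse grid resolves $V$ on *every* admissible chart, because the algorithm cannot see which charts the dynamics stretch.

## 4. Theoretical Results: Finite-Time Loss Analysis

Fix $\nu\ge p$. The letter $C$ denotes constants that depend only on $k,D,\gamma,L,B,p,\sigma,\nu$ and may change between occurrences. They do not depend on $w$, on the particular system, or on the draw of $G$.

We first make the accumulated reward a coordinate of the dynamics. Let $z_t(x)=(s_t(x),x)$ and

$$y_t(x)=\gamma^{-t}\Bigl(\sum_{t'<t}\gamma^{t'}R(z_{t'}(x))-V^*\Bigr),\qquad Z_t=(z_t,y_t).$$

Then $Z_{t+1}=\Phi\circ Z_t$, where $\Phi(z,y)=(\hat F(z),(y+R(z))/\gamma)$ acts on $\mathbb R^{k+D+1}$. Since $\gamma L>1$, summing a geometric series shows that $\Phi^t$ is $CL^t$-Lipschitz. The chain rule gives $[\Phi^t]_p\le C^t$.

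Let $U(z)=\sum_t\gamma^tR(\hat F^t(z))$. Then

$$|U(z)-U(z')|\le C\sum_t\gamma^t\min(1,L^t|z-z'|)\le C|z-z'|^\alpha$$

and

$$V(x)=V^*+\gamma^t\bigl(y_t(x)+U(z_t(x))\bigr).\tag{1}$$

Consequently, whenever $|Z_t(x)-Z_t(x')|\le1$,

$$|V(x)-V(x')|\le C\gamma^t|Z_t(x)-Z_t(x')|^\alpha.\tag{2}$$

### 4.1 Analysis of Near-Optimal Trajectories

We start with a continuous isolation lemma. Its proof uses Minty's (1962) change of variables for monotone maps.

**Lemma 1.** *Let $\mathcal X$ be a nonempty set, let $c:\mathcal X\to\mathbb R$ be bounded, and let $\lambda:\mathcal X\to[0,W]^K$. For $\xi$ uniform on $[-1,1]^K$, call $x$ $\epsilon$-best if $c(x)+\langle\xi,\lambda(x)\rangle$ is within $\epsilon$ of its supremum. The probability that the convex hull of $\{\lambda(x):x\text{ is }\epsilon\text{-best}\}$ has volume at least $\theta$ is at most $\theta^{-1}((2+W)\sqrt\epsilon)^K$.*

*Proof.* Let $J(\xi)$ be the supremum, and define

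$$P(\xi)=\{\lambda\in[0,W]^K: J(\xi')\ge J(\xi)+\langle\lambda,\xi'-\xi\rangle-\epsilon\text{ for all }\xi'\}.$$

This convex set contains $\lambda(x)$ for every $\epsilon$-best $x$. If $\lambda\in P(\xi)$ and $\lambda'\in P(\xi')$, adding the two inequalities gives $\langle\lambda-\lambda',\xi-\xi'\rangle\ge-2\epsilon$. If also $\xi+\lambda=\xi'+\lambda'$, then $|\xi-\xi'|\le\sqrt{2\epsilon}$.

Consider the closed set $\{(\xi,\lambda):\xi\in[-1,1]^K,\ \lambda\in P(\xi)\}$ in the volume-preserving coordinates $(\xi,\xi+\lambda)$. The second coordinate lies in a cube of side $2+W$. For each of its values, the first lies in a cube of side $\sqrt{2\epsilon}$. Hence

$$\mathbb E\operatorname{vol}P(\xi)\le2^{-K}\bigl((2+W)\sqrt{2\epsilon}\bigr)^K,$$

and Markov's inequality applies. ∎

For a horizon $H$, put

$$m=\lceil H^{3/4}\rceil,\qquad j=\lceil H^{1/3}\rceil,\qquad N_H=(2\cdot6^kH)^{H/m}.$$

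These choices give $j^2=o(m)$ and $\ln N_H=o(j)$. Level $j$ of $G$ has $M=(2^{j+1}+1)^k$ indices $v$. The *core* of $v$ is the cube $\{s:|2^js-v|\le\frac12\}$. The cores have side $2^{-j}$ and cover $S$.

**Definition 3 (Confinement).** The reward is *$H$-confining* if the states $s_t(x)$ with $x\in X(\gamma^H)$ and $t\le H-3m$ meet at most $N_H$ cores.

The next lemma is the main step. It says that all near-optimal policies together visit only a few small cubes. It uses no smoothness of the dynamics.

**Lemma 2.** *For $H\ge C$, the reward is $H$-confining with probability at least $1-2H\gamma^{m/3}$.*

*Proof.* Say that a policy $x$ *touches* $v$ at time $t$ if $\beta(2^js_t(x)-v)>0$. It touches at most $2^k$ indices at each time. If its state is in the core of $v$, it touches $v$, and it touches only indices within distance $1$ of $v$.

Fix a time $t\le H-3m$, a set $\Gamma$ of indices, and distinct indices $v_1,\dots,v_K\notin\Gamma$, where $K=|\Gamma|+1$. Let $\mathcal X$ be the set of policies that touch only indices in $\Gamma$ before time $t$. This set does not depend on the reward. Define

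$$\lambda_i(x)=\sum_{t\le t'<H}\gamma^{t'-t}\beta(2^js_{t'}(x)-v_i)\in[0,1/(1-\gamma)].$$

Call the choice $(t,\Gamma,v_1,\dots,v_K)$ *bad* if the convex hull of $\lambda(\mathcal X\cap X(\gamma^H))$ has volume at least $\gamma^{mK}/K!$.

Condition on all coefficients except $\xi=(\xi_{j,v_1},\dots,\xi_{j,v_K})$. On $\mathcal X$, the return truncated at time $H$ has the form

$$\sigma2^{-j^2}\gamma^t\bigl(c(x)+\langle\xi,\lambda(x)\rangle\bigr),$$

where $c$ does not depend on $\xi$. Truncation changes returns by at most $C\gamma^H$. Thus every point of $\mathcal X\cap X(\gamma^H)$ is $\epsilon$-best for $\epsilon=C2^{j^2}\gamma^{3m}$. By Lemma 1, the choice is bad with probability at most $(CK2^{j^2/2}\gamma^{m/2})^K$.

For given $t$ and $K$, there are at most $M^{2K}$ choices, and $K\le M$. For large $H$,

$$CM^32^{j^2/2}\gamma^{m/2}\le\gamma^{m/3}\le\tfrac12.$$

Summing over $K\ge1$ and $t$ shows that a bad choice exists with probability at most $2H\gamma^{m/3}$. Suppose that none exists.

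Let $\Gamma(t)$ be the set of indices touched before time $t$ by some policy in $X(\gamma^H)$. We claim that, for $t\le H-3m$,

$$|\Gamma(t+m)|+1\le2\cdot6^kH\,(|\Gamma(t)|+1).\tag{3}$$

Take $\Gamma=\Gamma(t)$ and $K=|\Gamma|+1$, so that $X(\gamma^H)\subseteq\mathcal X$. Choose any $x_0\in X(\gamma^H)$. Given $x_0,\dots,x_{i-1}$, let $\Lambda_i$ consist of $\Gamma$ and all indices that these policies touch before time $H$. If possible, choose $x_i\in X(\gamma^H)$ and $v_i\notin\Lambda_i$ such that the trajectory of $x_i$ meets the core of $v_i$ before time $t+m$. This visit occurs at time $t$ or later, since $v_i\notin\Gamma$.

Suppose that this succeeds for $i=1,\dots,K$. Then the $v_i$ are distinct, $\lambda_i(x_i)\ge\gamma^m$, and $\lambda_i(x_{i'})=0$ for $i'<i$. Hence $\lambda(x_0)=0$, and the matrix with columns $\lambda(x_1),\dots,\lambda(x_K)$ is triangular with determinant at least $\gamma^{mK}$. This gives a bad choice, a contradiction.

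The process therefore stops at some $i\le K$. All cores met before time $t+m$ then have indices in $\Lambda_i$, so

$$|\Gamma(t+m)|\le3^k|\Lambda_i|\le3^k(|\Gamma|+2^kKH).$$

This proves (3). Starting from $\Gamma(0)=\varnothing$, at most $H/m$ applications of (3) pass time $H-3m$. ∎

Confinement has two consequences, one for each task of the analysis. Let $\delta_H=\exp(-H^{1/4})$.

**Lemma 3.** *Suppose that $H\ge C$ and the reward is $H$-confining.*

*(a) The set $X(\gamma^H)$ is a union of at most $\exp(H^{0.95})$ sets $E$ with $\operatorname{diam}Z_t(E)\le\delta_H$ for all $t\le H$.*

*(b) Every connected set $E\subseteq X(\gamma^H)$ of diameter at most $2^{-j}$ satisfies $\operatorname{diam}Z_t(E)\le\delta_H$ for all $t\le H-3m$.*

*Proof.* Put $H'=H-3m$. Suppose that $E\subseteq X(\gamma^H)$, $t\le H'$, and $\operatorname{diam}z_t(E)\le C2^{-j/2}$. By (1), $y_t$ is within $\gamma^{3m}$ of $-U(z_t)$ on $E$. Therefore

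$$\operatorname{diam}Z_t(E)\le C2^{-\alpha j/2}+2\gamma^{3m}\le\delta_H.\tag{4}$$

For (b), each coordinate projection of $s_t(E)$ is an interval covered by $N_H$ intervals of length $2^{-j}$. Its length is at most $N_H2^{-j}\le2^{-j/2}$, so (4) applies.

For (a), let $l=\lfloor j\ln2/(2\ln L)\rfloor$. Label each $x\in X(\gamma^H)$ by a grid cube of side $2^{-j}$ containing $x$, together with a core containing $s_t(x)$ for each multiple $t\le H'$ of $l$. The number of labels is at most

$$2^{jD}N_H^{H/l+1}=\exp\bigl(O(H^{11/12}\ln H)\bigr).$$

If $E$ is the set of policies with one label, Assumption 2 gives $\operatorname{diam}z_t(E)\le BL^l2^{-j}\le B2^{-j/2}$ for every $t\le H'$. Thus (4) holds up to time $H'$.

Finally, cover $Z_{H'}(E)$ by $\exp(O(m))$ cubes of side $\delta_H/(CL^{3m})$ and split $E$ accordingly. The Lipschitz bound on $\Phi^t$ extends (4) to time $H$ on each piece. ∎

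### 4.2 Analysis of Charts

We use the following form of the Yomdin–Gromov algebraic lemma.

**Lemma 4 (Gromov, 1987; Binyamini & Novikov, 2019, Theorem 1).** *There is a number $Y$, polynomially bounded in $\nu$ for fixed $k$ and $D$, with the following property. For every polynomial map $Q:\mathbb R^D\to\mathbb R^{k+D+1}$ of degree at most $\nu$, the set $\{u\in\Omega:|Q(u)|\le1\}$ is covered by the images of at most $Y$ maps $\chi:\Omega\to\Omega$ of class $C^\nu$ with $[\chi]_\nu\le1$ and $[Q\circ\chi]_\nu\le1$.*

The cited theorem parametrizes a semialgebraic subset of a unit cube by maps from open cubes whose partial derivatives $\partial^\mu$, up to a prescribed order, are bounded by $\mu!$. To obtain Lemma 4, apply it at order $\nu+1$ to the graph of $(1+Q)/2$ over the given set. Extend the maps to closed cubes, add idle variables if needed, and compose with the grid maps of order $2\nu$.

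We now set

$$q_1=\lceil L^{w/p}\rceil,\qquad q_2=\lceil L^{2w/\nu}\rceil,\qquad\delta=C_1^{-w},$$

where $C_1\ge L^2$ is a sufficiently large constant. We call $w$ *large* if $L^{w/\nu}$ exceeds a sufficiently large constant. For large $w$, each of $1/q_2$, $\delta$, $L^{-w}$ and $\gamma^w$ is below any prescribed positive constant.

Composition with a grid map of order $q$ divides derivatives of order $e$ by $q^e$. If $[\chi]_\nu\le1$, the chain rule gives $[g\circ\chi]_e\le C[g]_e$ for $e\le\nu$. Hence, for large $w$, every chart satisfies

$$[Z_0\circ\varphi_h]_p=[\varphi_h]_p\le2^{-h}.\tag{5}$$

Part (a) of the next lemma is the reparametrization argument of Yomdin (1987), also used by Buzzi (1997). Part (b) applies to a step that was chosen without knowledge of the dynamics.

**Lemma 5.** *Let $w$ be large, let $\Psi=\Phi^t$ with $t\le w$, and let $g:\Omega\to\mathbb R^{k+D+1}$ satisfy $[g]_p\le\delta$.*

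*(a) If $E\subseteq\Omega$ and $\operatorname{diam}\Psi(g(E))\le\delta$, then $E$ is covered by the images of at most $Y(q_1q_2)^D$ steps $\psi$ with $[\Psi\circ g\circ\psi]_p\le\delta$.*

*(b) Every step $\psi$ with $\operatorname{diam}\Psi(g(\psi(\Omega)))\le\delta^2$ satisfies $[\Psi\circ g\circ\psi]_p\le\delta$.*

*Proof.* In the chain rule for $\Psi\circ g$, each term involving a higher derivative of $\Psi$ contains at least two derivatives of $g$ as factors. By the choice of $C_1$,

$$[\Psi\circ g]_p\le CL^w\delta+C^w\delta^2\le CL^w\delta.$$

Let $a_1$ be a grid map of order $q_1$. Since $q_1^p\ge L^w$, the derivatives of order $p$ of $\Psi\circ g\circ a_1$ are at most $C\delta$. Taylor's formula gives $\Psi\circ g\circ a_1=Q+e$, where $Q$ is a polynomial of degree less than $p$ and

$$\sup|e|+[e]_p\le C\delta,\qquad[Q]_\nu\le CL^w\delta.$$

For (a), we may assume that $E$ is nonempty. Fix $Z\in\Psi(g(E))$. On $a_1^{-1}(E)$, we have $|Q-Z|\le C\delta$. Lemma 4, applied to $(Q-Z)/(C\delta)$, covers this set by at most $Y$ maps $\chi$ with $[(Q+e)\circ\chi]_p\le C\delta$. Composing with each grid map $a_2$ reduces the bound to $C\delta/q_2\le\delta$. Taking all $a_1$ proves (a).

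For (b), write $\psi=a_1\circ\chi\circ a_2$, and put $P=Q\circ\chi\circ a_2$ and $e'=e\circ\chi\circ a_2$. Then $[e']_p\le C\delta/q_2$, so $\operatorname{diam}P(\Omega)\le\delta^2+C\delta/q_2$. The derivatives of order $\nu$ of $P$ are at most $CL^w\delta q_2^{-\nu}\le CL^{-w}\delta$.

Thus $P$ differs from a polynomial of degree less than $\nu$ by at most $CL^{-w}\delta$ in the $C^\nu$ norm. By Markov's inequality for polynomials, the derivatives of that polynomial are at most $C$ times its oscillation on $\Omega$. Therefore

$$[P+e']_p\le C\delta\,(\delta+1/q_2+L^{-w})\le\delta.\qquad∎$$

### 4.3 The Loss Bound

With Lemmas 2, 3 and 5, we can prove the main result.

**Theorem 1.** *For all $\eta>0$ and $\zeta\in(0,1)$, there is a constant $C_*$, depending only on $k,D,\gamma,L,B,p,\sigma,\eta,\zeta$, with the following property. For every system satisfying Assumptions 1 and 2, with probability at least $1-\zeta$ over $G$, the loss of CHOO satisfies*

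$$r_n\le C_*\,n^{-\alpha p/D+\eta}\qquad\text{for all }n\ge1.$$

*Proof.* The failure probabilities in Lemma 2 are summable. Hence there is an $H_0$, depending only on the stated quantities, such that with probability at least $1-\zeta$ the conclusions of Lemma 3 hold for every $H\ge H_0$. We work on this event.

Choose a large $w$, so that in particular $10\gamma^w\le1$ and $q_2\ge L$. Choose $i_0\ge3$ such that $2^{-i_0}\le\delta$ and such that, for every $h\ge i_0$, the horizon $H=(h-2)w$ and its associated $j,m$ satisfy

$$H\ge H_0,\qquad\delta_H\le\delta^2,\qquad D2^{-h}\le2^{-j},\qquad H-3m\ge h(w-1).\tag{6}$$

This is possible because $j$ and $m$ are $o(h)$. Put $b=\lceil CL^{(i_0+1)w}\rceil$ with a sufficiently large $C$.

For the copy of Algorithm 1 with these parameters, we prove by induction that

$$X(\tau_i)\subseteq\Omega_i\quad(i\ge0),\qquad\Omega_i\subseteq X(9\tau_i)\quad(i\ge1).\tag{7}$$

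The case $i=0$ is immediate. Suppose that (7) holds up to index $i$.

*A small admissible cover exists.* For $i=0$, the identity suffices. For $i\ge1$, put $H=(i-1)w$, so that $\Omega_i\subseteq X(\gamma^H)$. We can split $\Omega_i$ into at most $C^{i_0w}\exp(H^{0.95})$ sets $E$ with $\operatorname{diam}Z_t(E)\le\delta$ for all $t\le H$. For $i\ge i_0$, this follows from Lemma 3(a). For $i<i_0$, cubes of side $\delta/(CL^H)$ suffice.

For each $E$, we construct charts of depths $h=1,\dots,i$ that cover $E$ and satisfy

$$[Z_{(h-1)w}\circ\varphi_h]_p\le\delta.\tag{8}$$

At depth $1$, take all steps whose middle map is a grid map of order $\lceil1/\delta\rceil$. There are at most $C^w$ of them. To pass from depth $h<i$ to depth $h+1$, apply Lemma 5(a) to $g=Z_{(h-1)w}\circ\varphi_h$, the map $\Psi=\Phi^w$, and the set $\varphi_h^{-1}(E)$. At depth $i$, discard the charts whose images miss $\Omega_i$.

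For a remaining chart and $1\le h\le i$, the set $\varphi_h(\Omega)$ meets $X(9\tau_h)$. By (2), (8) and $\delta\le L^{-2w}$, the oscillation of $V$ on this set is at most $C\tau_{h-1}\delta^\alpha\le\tau_h$. Hence

$$\varphi_h(\Omega)\subseteq X(10\tau_h)\subseteq X(\tau_{h-1})\subseteq\Omega_{h-1},$$

and the chart is admissible. Select therefore succeeds, and the number of charts it returns is at most

$$C^{i_0w}\exp\bigl((iw)^{0.95}\bigr)\bigl(Y(q_1q_2)^D\bigr)^i.\tag{9}$$

*The grid resolves every admissible chart.* Consider any admissible chart of depth $i$, and let $t_h=\max(0,h-i_0)(w-1)$. We claim that $[Z_{t_h}\circ\varphi_h]_p\le\delta$ for $i_0\le h\le i$. For $h=i_0$, this follows from (5).

For $h>i_0$, admissibility and (7) give

$$\varphi_h(\Omega)\subseteq\Omega_{h-1}\subseteq X(\gamma^{(h-2)w}).$$

The set $\varphi_h(\Omega)$ is connected and has diameter at most $D2^{-h}$. By (6) and Lemma 3(b), $\operatorname{diam}Z_{t_h}(\varphi_h(\Omega))\le\delta^2$. Lemma 5(b), applied to $g=Z_{t_{h-1}}\circ\varphi_{h-1}$, $\Psi=\Phi^{w-1}$ and the step $\psi_h$, proves the claim.

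Together with (5) for $i<i_0$, this gives $[Z_{t_i}\circ\varphi_i]_p\le1$. On each cell, $Z_{t_i}$ thus varies by at most $D/(bL^i)$. Since $t_i\ge iw-i-i_0w$ and $L^{-\alpha}=\gamma$, inequality (2) bounds the oscillation of $V$ on the cell by

$$Cb^{-\alpha}\gamma^{t_i+i}\le Cb^{-\alpha}\gamma^{(i-i_0)w}\le\tau_{i+1}.$$

*The invariant is preserved.* Write $\tau=\tau_{i+1}$. The value of a cell is within $2\tau$ of $V$ at every point of that cell. The cells cover $X(\tau_i)$, so $|V^+-V^*|\le2\tau$.

A point of $X(\tau)$ lies in a cell of value at least $V^*-3\tau\ge V^+-5\tau$, and this cell is retained. Every point of a retained cell has $V\ge V^+-7\tau\ge V^*-9\tau$. This proves (7) at index $i+1$. Moreover, $V^+-\tau\ge V^*-3\tau$, so every later recommendation has loss at most $3\tau$.

*The number of evaluations.* Each chart has $(bq_2^i)^D$ cells. For large $w$,

$$Yq_1^Dq_2^{2D}\le8^DY\,L^{Dw(1/p+4/\nu)}\le L^{Dw(1/p+5/\nu)}.$$

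For $\epsilon\in(0,1)$, let $H_\epsilon=\ln(3/\epsilon)/\ln(1/\gamma)$. The first iteration with $3\tau_{i+1}\le\epsilon$ has $iw\le H_\epsilon$. We multiply (9) by the number of cells, sum over iterations, and include the interleaving factor $13(w\nu q_1q_2b)^2$. CHOO reaches loss $\epsilon$ within

$$N(\epsilon)\le C^{i_0w}\exp\bigl(2H_\epsilon^{0.95}\bigr)\,(3/\epsilon)^{\frac D\alpha\left(\frac1p+\frac5\nu\right)}\tag{10}$$

evaluations. The middle factor is $\epsilon^{-o(1)}$. Taking $\nu$ sufficiently large in terms of $\eta$ and inverting (10) proves the theorem. ∎

If a bound on $|R|$ is known, an evaluation in iteration $i$ needs only $(i+1)w+O(1)$ simulator steps. We can then interleave the copies by simulator steps. This adds a factor $O(H_\epsilon)$ to (10), so Theorem 1 also holds when $n$ counts simulator steps.

The next corollary treats the smoothest systems.

**Corollary 1.** *If $F$ and $R_0$ are $C^\infty$ near $S\times\Omega$, then almost surely $r_n=O(n^{-s})$ for every $s>0$. If they are real analytic there, then there is $c>0$ such that almost surely*

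$$r_n\le\exp\bigl(-(\ln n)^{1+c}\bigr)\qquad\text{for all sufficiently large }n.$$

*Proof.* Multiply $F$ and $R_0$ by a cutoff that equals $1$ near $S\times\Omega$ and whose derivatives of order $p$ are at most $\exp(O(p^2))$. This leaves $V$ unchanged. Assumptions 1 and 2 then hold for every $p$, with $L$ independent of $p$. The first statement follows from Theorem 1.

For the second, take $\nu=p$ and follow the dependence of (10) on $p$. Lemmas 2 and 3 use only bounds on values and first derivatives. By the Borel–Cantelli lemma, there is therefore almost surely one finite $H_0$ that serves all $p$.

Cauchy's estimates give $[F]_p,[R]_p\le\exp(O(p^2))$. The other constants come from the chain rule, Taylor's formula, Markov's inequality for polynomials, and Lemma 4, each at order at most $p$ and in fixed dimension. Hence every constant $C$ is at most $\exp(p^{O(1)})$.

We may thus take $w=p^{O(1)}$, which gives $\ln(1/\delta)=p^{O(1)}$. Then (6) permits $i_0\le H_0+p^{O(1)}$. For a fixed $A$ and all large $p$, (10) becomes

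$$\ln N(\epsilon)\le p^A+O\bigl(H_\epsilon^{0.95}+H_\epsilon/p\bigr).$$

The same algorithm satisfies this bound for every such $p$. Choosing $p=\lceil H_\epsilon^{1/(A+1)}\rceil$ gives $\ln N(\epsilon)=O(H_\epsilon^{1-c'})$ for some $c'>0$, which implies the claim. ∎

## 5. Theoretical Results: Lower Bounds

We now show that the exponent in Theorem 1 is optimal and that the perturbation cannot be omitted.

**Theorem 2.** *Fix $D$, $\gamma$, $L>1/\gamma$ and $p$, and let $B$ be sufficiently large. There is $c>0$ such that the following hold for every $n$ and every algorithm, possibly randomized.*

*(a) For some system satisfying Assumptions 1 and 2 with $k=1$ and the perturbed reward, $r_n\ge c\,n^{-\alpha p/D}$ with probability at least $1/2$. This holds even if the algorithm knows $R$ and observes the whole trajectory of each evaluated policy.*

*(b) For some system satisfying Assumptions 1 and 2 with $k=D+1$ and the unperturbed reward $R_0$, $r_n\ge c\,n^{-\alpha/D}$ with probability at least $1/2$. This holds even if every individual reward is observed. The system is $C^\infty$, with bounds on the derivatives of each order that do not depend on $n$.*

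*Proof.* We use a smooth version of the saturating linear map in an example of Wang et al. (2023). Let $f:\mathbb R\to[-1,1]$ be smooth and odd, with $0\le f'\le L$, with $f'$ compactly supported, and with $f(s)=Ls$ for $|s|\le1/(2L)$.

Define $u_0(a)=0$ and $u_{t+1}(a)=f(u_t(a)+a)$. Each $u_t$ is odd and nondecreasing. By induction, $u_t(a)\ge\min(L^ta,\frac12)$ for $a\ge0$ and $t\ge1$. Thus, for $0<a\le1$, the time $t=1+\lfloor\log_L(1/a)\rfloor$ satisfies

$$u_t(a)\ge\tfrac12,\qquad\gamma^t\ge\gamma a^\alpha.\tag{11}$$

Divide $\Omega$ into $q^D$ equal cubes, where $q=\lceil(2n+2)^{1/D}\rceil$, and let $\rho=1/(2q)$. Choose one cube uniformly at random, and call its center $x^\circ$. In both constructions, queries outside the open hidden cube receive a default answer that does not depend on $x^\circ$.

Fix the reward and the algorithm's random seed. Under default answers, the $n$ queries and the recommendation meet at most $n+1$ open cubes. With probability at least $1/2$, they all miss the hidden cube. By averaging, some fixed $x^\circ$ is missed with probability at least $1/2$. It remains to give the systems and bound the loss outside the hidden cube. We write $\beta$ for the bump in the appropriate dimension.

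For (a), take $S=[0,1]$, $s_0=0$, and

$$F(s,x)=f\bigl(s+\rho^p\beta((x-x^\circ)/\rho)\bigr).$$

Its derivatives up to order $p$ are bounded independently of $n$. Since $|\partial_sF|\le L$, Assumption 2 holds. Let $R_0(s)=\kappa s$ on $S$, with $\kappa$ so large that $R'\ge1$ there for every draw of $G$. Outside the open hidden cube, the trajectory is identically zero. At $x^\circ$, it is $u_t(\rho^p)$. By (11), the loss outside the cube is at least $\gamma\rho^{\alpha p}/2$.

For (b), write the state as $(s',s'')\in[-1,1]^D\times[-1,1]$, start at zero, and use

$$s'_i\mapsto f(s'_i+x_i-x_i^\circ),\qquad s''\mapsto f(s''+\rho),\qquad R_0=\beta\bigl(4s',\,2s''-\tfrac32\bigr).$$

The derivatives of each order are bounded independently of $n$, and Assumption 2 holds as before. A positive reward requires $|s'|<\frac14<s''$. If $|x-x^\circ|\ge\rho$, then $|s'_t|\ge u_t(\rho)=s''_t$ at all times, so every reward is zero. At $x^\circ$, we have $s'_t=0$, and (11) gives $V(x^\circ)\ge\gamma\rho^\alpha$.

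Since $\rho$ has order $n^{-1/D}$, both claims follow. ∎

The same map shows that perturbing the reward does not restore the hypotheses of the earlier analyses. For $D\ge2$, take $S=[0,1]$, $s_0=0$, $F(s,x)=f(s+x_1)$ and $R_0=-\kappa s-\sum_{i\ge2}(x_i-\frac12)^2$ on $S\times\Omega$. By (2) and (11), every draw of $G$ gives

$$V^*-V(x)=\Theta(x_1^\alpha)+\frac1{1-\gamma}\sum_{i\ge2}\bigl(x_i-\tfrac12\bigr)^2.$$

Assumption B1 of Kawaguchi et al. therefore fails for every draw. If a multiple of $|x-x^*|^a$ bounds the gap from above, where $x^*$ is the maximizer, then $a\le\alpha$. On the other hand, $X(\epsilon)$ contains a $(D-1)$-dimensional cube with side of order $\sqrt\epsilon$. The near-optimality dimension for any such semi-metric is thus at least $(D-1)(1/\alpha-1/2)$. The corresponding bounds for SOO, LOGO and SequOOL are polynomial, with an exponent that vanishes as $\gamma\to1$. By Corollary 1, CHOO almost surely converges faster than every polynomial on this system.

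## 6. Conclusions

In this paper, we determined the convergence exponent of global policy search from the smoothness and divergence rate of the system. For the worst reward, additional smoothness gives no benefit. For almost every reward, $p$ derivatives multiply the exponent by $p$, and observing only returns is enough to attain it. The reason is that a typical reward confines all near-optimal trajectories to a few small cubes. A small connected set of near-optimal policies therefore cannot be pulled apart until late in the horizon, so the observed returns reveal where the hidden dynamics are regular.

Several questions remain. Our constants are large, and a practical method would need an efficient replacement for Select. The analysis does not cover discontinuous threshold policies, such as the one in the application study of Kawaguchi et al. Finally, we do not know whether analytic systems admit a stretched exponential rate for almost every reward.
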